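# TRAINING ONE SOFTMAX ATTENTION HEAD IS UNDECIDABLE AT EVERY SMALL STEP SIZE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask whether the outcome of training a single-layer, single-head softmax attention classifier can be determined from its data and initialization. We construct one training set, of eight sequences with rational entries, on which full-batch gradient descent simulates a universal machine whose input is written in the initialization. The same training set works for exponential and logistic loss and for every sufficiently small fixed step size. If the machine runs forever, every iterate misclassifies a training example. If it halts, the loss tends to zero, the classifier converges to the maximum-margin separator of its limiting features, and the machine's output decides which tokens attention selects. It is therefore undecidable whether training ever fits the data. Even among runs that do, no algorithm with a computable time bound identifies the selected tokens. The proof combines a simulation that tolerates relative error in every monomial of the gradient with a feedback mechanism that holds the query factor at the edge of stability indefinitely.

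## 1 INTRODUCTION

A theory of implicit bias aims to replace a training run by a description of its outcome. For separable linear logistic regression, that description is the hard-margin SVM (Soudry et al., 2018), and it remains valid at every fixed step size (Wu et al., 2023). For homogeneous networks, a weaker description holds once the loss is small (Lyu & Li, 2020; Ji & Telgarsky, 2020).

Anonymous (2026) carried this program to the jointly trained attention classifier

$$p_i=\mathrm{softmax}\left(\frac{X_iKQ^\top q_i}{\sqrt d}\right),\qquad h_i=X_i^\top p_i,\qquad f_i=h_i^\top VWa. \tag{1}$$

They show that, from a low-loss checkpoint and with small enough steps, the normalized classifier $VWa$ converges to the SVM of the limiting features. Reaching the checkpoint is an assumption, and the features are identified only under a finite geometric certificate. Their paper closes by asking whether data and initialization identify the features more generally.

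We show that for fixed-step gradient descent no general procedure settles either matter, even on one fixed training set.

### 1.1 Main Results

We train all five factors of (1) by ordinary full-batch gradient descent in exact arithmetic. Part I constructs a polynomial whose gradient steps run a universal machine. Part II realizes those steps in attention training.

**Our Contribution.** There is a fixed rational training set such that, for every small step size $\eta$, training fits the data exactly when the simulated machine halts, and the selected tokens record its output (Theorem 5.1). Consequently, reaching the low-loss checkpoint is undecidable, and the time to reach it has no computable bound. The limiting features and test predictions cannot be obtained within any computable time bound, exponential or otherwise (Corollary 5.2). No complexity assumption is needed.

There are two difficulties. First, softmax does not perform exact arithmetic, and the run has unbounded length. We give a simulation in which every monomial of every update may be perturbed by a small relative error (Theorem 4.2). Second, the data are fixed before $\eta$ is chosen. The effective step of the attention scores is proportional to $\eta\|Q\|_F^2$, and each machine step depletes $\|Q\|_F$. We prove that one saturating score and one oscillating score restore it and keep it in a narrow range for as long as the machine runs.

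**Scope.** The result is a worst-case statement. The dimension and sequence length are large constants. The initial factors have rank one, and the initial query and key have norm of order $\eta^{-1/2}$. The computation precedes the low-loss checkpoint, so it is consistent with the theorems of Anonymous (2026). We make no claim about random initialization.

## 2 RELATED WORK

**Margins and token selection.** Tarzanagh et al. (2023) connect token selection to an attention SVM, and Vasudeva et al. (2025) treat joint training on structured data. Cai et al. (2025) extend margin theory to near-homogeneous networks. For gradient flow, Do et al. (2026) prove that a trajectory of a definable loss enters and leaves each definable set finitely often. This covers (1) and implies that its features converge under flow. In our nonhalting runs the features oscillate forever, however small the step is.

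**Complexity of training.** Finding a network that fits the data is $\exists\mathbb R$-complete (Abrahamsen et al., 2021). Closest in aim to our work, Chatziafratis et al. (2019) prove that predicting online gradient descent on an adversarially ordered sample is PSPACE-hard. Abbe & Sandon (2020) emulate polynomial-time learning algorithms by SGD on purpose-built networks. These results simulate resource-bounded computations with growing models. Our model and data are fixed, and the computation is unbounded. Undecidability is classical for designed dynamical systems (Moore, 1990), sigmoidal recurrent networks (Kilian & Siegelmann, 1996), and transformer inference (Pérez et al., 2021). Those systems are not gradient descent on a classification loss.

**Ideas used in the proof.** Training at the edge of stability was documented by Cohen et al. (2021). Damian et al. (2023) explain how an oscillating mode reduces its own curvature, and we use this effect twice. The geometrically growing periods of our clock follow the heteroclinic cycles of May & Leonard (1975). Encoding piecewise-linear maps in exponents is the ultradiscretization of Tokihiro et al. (1996). Our removal of division parallels the removal of subtraction in Balaji et al. (2019). The balance law for factorized models appears in Du et al. (2018), and its drift under finite steps in Wang et al. (2022).

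## 3 PRELIMINARIES

### 3.1 Data and attention model

Each of the $n$ examples has a token matrix $X_i\in\mathbb R^{s\times d}$, a query $q_i\in\mathbb R^d$, and a label $y_i\in\{\pm1\}$. The parameters are $\Theta=(Q,K,V,W,a)$, where $Q,K\in\mathbb R^{d\times d}$, $V\in\mathbb R^{d\times d_1}$, $W\in\mathbb R^{d_1\times d_2}$, and $a\in\mathbb R^{d_2}$. The widths $d_1,d_2\ge1$ are arbitrary. We write $v=VWa$ and $q_{\min}=\min_i y_if_i$.

### 3.2 Losses and optimization dynamics

With $\ell(m)=e^{-m}$ or $\ell(m)=\log(1+e^{-m})$, training is

$$\Theta(t+1)=\Theta(t)-\eta\nabla\mathcal L(\Theta(t)),\qquad \mathcal L=\frac1n\sum_i\ell(y_if_i).$$

An iterate is a *low-loss checkpoint* if $n\mathcal L<\ell(0)$. The symbol $\Delta$ denotes a one-step increment.

### 3.3 Counter machines

A counter machine has finitely many states and finitely many nonnegative integer counters. At each step it tests one counter for zero. Depending on the result, it changes state and alters a counter by at most one.

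Such machines compute all partial computable functions (Minsky, 1967). We fix one that computes $N\mapsto\min\{1,\varphi_N(N)\}$, where $\varphi_N$ is the $N$th partial computable function. It has an absorbing halting state for each output $b\in\{0,1\}$. Let $\mathcal H_b$ be the set of inputs with output $b$. The union $\mathcal H_0\cup\mathcal H_1$ is the halting set, and no decidable set contains $\mathcal H_1$ while avoiding $\mathcal H_0$ (Rogers, 1967).

## 4 PART I: A POLYNOMIAL WHOSE GRADIENT STEPS COMPUTE

In this section, we simulate the machine by unit-step gradient ascent on a polynomial $E$. The error tolerance is what allows Part II to transfer the simulation to softmax.

### 4.1 Perturbed orbits

The state is

$$x=(\xi_+,\xi_-,z,g_+,g_-,B_+,B_-,w_0,w_1).$$

It consists of two oscillating modes $\xi_\pm$, a switch $z$, two gates $g_\pm$, two vector-valued memory banks $B_\pm$, and two halting detectors $w_b$.

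**Definition 4.1** (Perturbed orbit). In an *$\varepsilon$-orbit* of $E$, each increment $\Delta x_j$ is obtained from $\partial_jE(x)$ by multiplying every monomial by its own factor in $[1-\varepsilon,1+\varepsilon]$. The factors may vary arbitrarily with $j$ and with time. When $w_b>1/2$, any nonnegative number may also be added to $\Delta w_b$. The orbit stops at its first point with $\|x\|_\infty>3$.

### 4.2 Robust simulation

**Theorem 4.2** (Simulation). *There are a rational polynomial $E$, constants $\varepsilon,C>0$, and a computable family of rational points $x^N$ such that every $\varepsilon$-orbit from $x^N$ has the following properties.*

1. *If $N\notin\mathcal H_b$, then $-1/400\le w_b<0$ at all times.*
2. *If $N\in\mathcal H_b$, the orbit stops with $w_b>3$, at most $C$ steps after $w_b$ first exceeds $1/2$. If the machine does not halt, the orbit never stops, and $z$ visits both $[1/2,2]$ and $[-2,-1/2]$ infinitely often.*
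3. *For $t'\le t$,*
$$\sum_{t'\le j<t}\big(\xi_+(j)^2+\xi_-(j)^2\big)\le C\Big(1+\log\frac{t+1}{t'+1}\Big).$$

*In addition, $\partial E/\partial w_b$ contains a positive constant multiple of $w_b$ as a monomial. The restriction of $E$ to $\xi_\pm=0$ has Hessian norm at most $1/4$ on $\|x\|_\infty\le4$.*

### 4.3 Why errors do not accumulate

Configurations are stored in the exponents of small numbers, and the base of those exponents is squared at each machine step. A bounded multiplicative error therefore becomes a summable error in the configuration.

The two banks take turns relaxing to a polynomial function of each other. Since the numbers shrink, each turn takes longer than the last. The clock provides this time. A burst of one oscillating mode flips the switch, which stabilizes that mode and destabilizes the other. Decay is much faster than growth, so the pauses between bursts lengthen geometrically. Appendices A–C give the proof.

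## 5 PART II: UNDECIDABILITY OF JOINT TRAINING

In this section, we turn $E$ into a training set and state the consequences.

### 5.1 The training set

Extend the state to $\hat x=(x,\zeta,u)$ by two scalars. Token space has a *value* coordinate $e_0$ and one *key* coordinate $e_j$ for each entry of $\hat x$. Pad with zero coordinates so that $d$ is a square. Every query equals $\sqrt d\,e_0$.

The construction uses small rationals $\kappa,\gamma>0$ and a large integer $M$, fixed in Appendix D. Define

$$\Phi(\psi)=E\big(\kappa^{-1}\tanh(\kappa\psi_x)\big)-\tanh^2\psi_\zeta+\tanh(\psi_u/2). \tag{2}$$

This is a polynomial in the quantities $\tanh(\kappa_j\psi_j)$, where $\kappa_j=\kappa$ for entries of $x$, $\kappa_\zeta=1$, and $\kappa_u=1/2$. Introduce signs $\varsigma_{jl}\in\{\pm1\}$ for $1\le l\le\deg E$. Replacing each power $\tanh^e(\kappa_j\psi_j)$ by $\varsigma_{j1}\cdots\varsigma_{je}$ gives a rational table $\hat\Phi(\varsigma)$.

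A token position is a pair consisting of a *symbol* and a sign pattern $\varsigma$. There are $8^M$ blank symbols and four markers $(b,\pm)$. We form four sequences with label $+1$ as follows.

- **Keys.** The marker $(b,\pm)$ has key $\pm Me_{w_b}$, and a blank has key $0$. In the fourth sequence, $\sum_{j,l}\kappa_j\varsigma_{jl}e_j$ is added to every key.
- **Values.** Markers have value $3$. Blanks have value $1$, $1$, $-1$, and $\gamma\hat\Phi(\varsigma)$ in the four sequences, respectively.

Each sequence also has a mirror copy, with values negated and label $-1$. Thus $n=8$.

Let $J_b$ be the set of positions with symbol $(b,+)$. The *test sequence* consists of $s/2$ copies each of $e_0+e_{w_1}$ and $-e_0+e_{w_0}$.

### 5.2 Selection and undecidability

**Theorem 5.1** (One training set for all small steps). *There are $\kappa,\gamma,M$ and $\eta_0>0$ with the following property. For either loss and every $\eta\in(0,\eta_0]$, there is a computable family of rational initializations $\Theta^N$ from which gradient descent behaves as follows.*

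1. *If the machine does not halt on $N$, every iterate misclassifies the third example, and the feature $h_4$ does not converge.*
2. *If $N\in\mathcal H_b$, then*
$$\mathcal L\to0,\qquad \sum_{j\in J_b}p_{ij}\to1\quad(i\le 8),\qquad h_1\to3e_0+Me_{w_b},\qquad \frac{f_{\rm test}}{\|v\|}\to2b-1.$$
*Moreover, $v/q_{\min}$ converges to the hard-margin SVM of all limiting signed features.*

**Proof mechanism.** The first three sequences hold the head near a finite equilibrium. The fourth makes the key follow an $\varepsilon$-orbit, provided that $\eta\|Q\|_F^2$ stays near a prescribed constant. Saturation of $u$ raises the query norm, while oscillation of $\zeta$ lowers it whenever it is too large. Up to time $t$, the supply from $u$ is of order $\log^2t$, whereas the clock consumes only order $\log t$. When a detector fires, its marker captures the attention and the features become separable. Appendices D–E give the proof.

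**Corollary 5.2** (Undecidability). *Fix this training set, either loss, and any $\eta\in(0,\eta_0]$. Take a rational initialization as input.*

1. *It is undecidable whether some iterate fits the data, whether a low-loss checkpoint is reached, and whether $\mathcal L\to0$.*
2. *Among runs that fit the data, no computable function of the input length bounds the first time they do so.*
3. *Suppose it is promised that the conclusions of Theorem 5.1(2) hold for some $b$. No algorithm with a computable time bound determines the selected set $J_b$ or the limiting test label.*

*Proof.* On the family $\Theta^N$, each property in part 1 is equivalent to halting.

For part 2, the machine has halted by step $m$ if a detector fires in round $m$ of the simulation (Appendix C). The third example is misclassified until a detector fires, and each round lasts at least one iteration. A computable bound on the fitting time would therefore bound the halting time.

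For part 3, run such an algorithm on $\Theta^N$ until its time bound expires, answering $0$ by default. This would decidably separate $\mathcal H_0$ from $\mathcal H_1$. □

## 6 CONCLUSION

Fixed-step gradient descent on one attention head can carry out an arbitrary computation before it begins to maximize the margin. The limiting classifier is then an SVM, but no algorithm with a computable time bound can identify its features from the data and initialization. Results that identify them must therefore restrict the data, the initialization, or the step size relative to the initialization.

Our initializations depend on the step size. It remains open whether the same behavior can be forced from a single initialization for all small steps, or from a random one.

## A THE MACHINE AS A POSITIVE POLYNOMIAL MAP

In this section, we encode one machine step by a polynomial map that tolerates bounded multiplicative error.

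A configuration $c\in\mathbb Z^J$ lists the one-hot state and the counters. Put $\langle t\rangle=\min\{1,\max\{0,3t-1\}\}$. A state $p$ that tests counter $i$ has two transitions, with indicators

$$\min\{\langle c_p\rangle,\langle c_i\rangle\},\qquad \min\{\langle c_p\rangle,1-\langle c_i\rangle\}.$$

Define $\phi:\mathbb R^J\to\mathbb R^J$ as follows. A state coordinate of $\phi$ is the sum of the indicators of transitions into that state. A counter coordinate is its old value plus the indicator-weighted sum of its changes.

If $c$ is a configuration, then $\phi(c)$ is the next one. The indicators are constant within sup-distance $1/3$ of $c$, so

$$\|\phi(c')-\phi(c)\|_\infty\le\|c'-c\|_\infty\qquad\text{if }\|c'-c\|_\infty\le1/3. \tag{3}$$

A positive vector $S=(S_\circ,S_*,S_1,\dots,S_J)$ with $Y:=S_*/S_\circ<1$ *encodes* the real vector $c$ defined by $S_j/S_\circ=Y^{c_j}$.

Write $\phi_j$ using only variables, the constant $1$, sums, differences, and minima. Replace these by $S_i/S_\circ$, $Y$, products, quotients, and sums, respectively. The result is a subtraction-free rational function $\mathcal R_j(S)$. Since $Y^r+Y^{r'}$ is within a factor $2$ of $Y^{\min\{r,r'\}}$, induction on the formula gives

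$$\log\mathcal R_j(S)=\phi_j(c)\log Y+O(1), \tag{4}$$

uniformly in $S$.

Clearing denominators gives nonzero polynomials $P=(P_\circ,P_*,P_1,\dots,P_J)$ with nonnegative integer coefficients such that

$$P_*/P_\circ=Y^2,\qquad P_j/P_\circ=\mathcal R_j^2.$$

Multiply them all by $\prod_iS_i^3$, where the product runs over every coordinate. If $j_b$ is the coordinate of halting state $b$, set

$$Z_b(S)=\big(S_\circ S_*-S_{j_b}^2\big)\prod_iS_i^3.$$

Let $D_0$ bound the degrees of $P$ and $Z_b$. Put $D=2D_0+2$ and $\Lambda=2^{D_0+2}$. For input $N$, let $k=k_0(N+1)$, where the integer $k_0$ will be large. Let $S^0$ encode the initial configuration with $S_\circ=Y=2^{-k}$.

**Lemma A.1** (Noisy iteration). *For large $k_0$, suppose that $\Lambda^{-1}P(S^i)\le S^{i+1}\le\Lambda P(S^i)$ coordinatewise for all $i<m$. Then:*

1. *$\|S^m\|_\infty\le2^{-k2^m}$. The entries of $S^m$ and $P(S^m)$, and the numbers $|Z_b(S^m)|$, are at least*
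$$\mathfrak f_m:=\exp\big(-D^{m+1}k(N+1)\big).$$
2. *One monomial of $Z_b(S^m)$ exceeds the other in modulus by a factor of at least $2^{k/3}$. It is the positive one exactly when the machine is in halting state $b$ after $m$ steps.*

*Proof.* Let $l_i=\log(1/Y(S^i))$. Then $l_{i+1}=2l_i+O(1)$, so $l_i\ge(3/2)^ik\log2$. If $S^i$ encodes $c^i$, equation (4) gives $l_{i+1}c^{i+1}=2l_i\phi(c^i)+O(1)$. Hence

$$\|c^{i+1}-\phi(c^i)\|_\infty\le C\big(1+\|\phi(c^i)\|_\infty\big)/l_{i+1}.$$

The true configuration after $i$ steps has sup-norm at most $N+i+1$. By (3) and induction, $c^m$ differs from the true configuration by at most

$$\frac Ck\sum_{i\ge0}(N+i+4)(2/3)^i\le\frac13.$$

The negative and positive monomials of $Z_b$ have moduli in the ratio $Y^{2c_{j_b}-1}$. This proves part 2.

Next, $\|S^{i+1}\|_\infty\le C\|S^i\|_\infty^3\le\|S^i\|_\infty^2$, which gives the upper bound. The quantity $\max_j\log(1/S^i_j)$ starts below $2k(N+1)$ and grows by a factor of at most $D_0+1$ per step. The lower bounds follow, using part 2 for $Z_b$. □

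## B THE POLYNOMIAL AND ITS CLOCK

In this section, we define $E$ and show that its gates open alternately for geometrically growing times.

### B.1 Construction

Let $L=\max\{200,4D\}$. Choose a rational polynomial $\alpha$ with

$$\alpha'<0\ \text{on }[-2,1),\qquad\alpha'(1)=0,\qquad1\le\alpha\le2\ \text{on }[-2,\tfrac12],\qquad\alpha(1)=-2L.$$

For example, take $\alpha(-2)=2$ and $\alpha'(z)=-(1-z)(\frac1{10}+c(z+2)^r)$, with $r$ a large integer and $c$ determined by $\alpha(1)$. Choose a rational $c_0>0$ with $c_0|z-z^3|\le-\alpha'(z)/8$ on $[-2,\frac12]$.

With sums over $\sigma=\pm$ and $b=0,1$, define

$$E=-\xi_+^2-\xi_-^2+\tau(E_1+\delta E_2+\delta^2E_3),$$

$$\begin{aligned}
E_1&=c_0\Big(\frac{z^2}2-\frac{z^4}4\Big)+\sum_\sigma\Big(\frac{\xi_\sigma^4}4-\frac{\alpha(\sigma z)\xi_\sigma^2}2\Big),\qquad
E_2=\sum_\sigma\Big(\frac{\sigma zg_\sigma^2}2-\frac{g_\sigma^4}4\Big),\\
E_3&=\sum_\sigma g_\sigma^2\Big(B_{-\sigma}^\top P(B_\sigma)-\frac{\|B_{-\sigma}\|^2}2\Big)
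+\sum_b\Big[g_+^2\Big(w_bZ_b(B_+)-\frac{w_b^2}2\Big)+\frac{w_b^2}{200}+\frac{10w_b^3}3\Big].
\end{aligned}$$

Fix $\iota\le1/10$ with $|\alpha+2L|\le L/2$ on $[1-\iota,1+\iota]$. Then fix a rational $\iota'\in(0,\iota]$ with $\iota'^2\max_{[-3,3]}|\alpha'|\le c_0\iota/10$.

The rationals $\delta,\tau,\varepsilon$ are taken sufficiently small, in that order, with $1/\delta$ an integer. Finally, $k_0$ is taken large. Small $\tau$ gives the Hessian bound of Theorem 4.2, and $E_3$ supplies the required linear monomial.

The initial point $x^N$ is

$$\xi_+=\iota',\quad\xi_-=2^{-k^2/\delta},\quad z=g_+=1,\quad g_-=2^{-k^2},\quad B_+=S^0,\quad B_-=0,\quad w_0=w_1=-10^{-3}.$$

While $\|x\|_\infty\le3$, every $\varepsilon$-orbit satisfies

$$\begin{aligned}
\Delta|\xi_\sigma|&=\tau|\xi_\sigma|\big(\alpha(\sigma z)-\xi_\sigma^2+O(\varepsilon/\tau)\big),\\
\Delta z&=\tau\Big(c_0(z-z^3)-\tfrac12\sum_\sigma\sigma\alpha'(\sigma z)\xi_\sigma^2+O(\delta+\varepsilon)\Big),\\
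\Delta g_\sigma&=\tau\delta g_\sigma\big(\sigma z-g_\sigma^2+O(\delta+\varepsilon)\big).
\end{aligned} \tag{5}$$

The implied constants do not depend on $\delta,\tau,\varepsilon$ or $k$. If an orbit stops, we continue these five coordinates by (5) with zero errors. In Appendices B and C, the constants $c,C>0$ may depend on $\delta$ and $\tau$, but not on $k$, $N$ or $m$.

### B.2 Alternating rounds

**Lemma B.1** (Clock). *At all times $|\xi_\pm|,|z|\le2$ and $0<g_\pm\le2$. The switch visits $[\frac12,2]$ and $[-2,-\frac12]$ infinitely often, and part 3 of Theorem 4.2 holds. Time splits into consecutive rounds $m=0,1,\dots$, with signs $\sigma_m=(-1)^m$ and numbers $T_m$, such that:*

1. *$cD^mk^2\le T_m\le C(7L)^mk^2$, and round $m$ has at most $2T_m$ steps;*
2. *$g_{-\sigma_m}\le Ce^{-cT_m}$ throughout round $m$;*
3. *$g_{\sigma_m}\ge1/3$ on a block of at least $T_m/3$ consecutive steps of round $m$.*

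*Proof.* **Rests.** The clock *rests at $\sigma$* while $|z-\sigma|\le\iota$ and $|\xi_\pm|\le\iota'$. During a rest, $\Delta z$ points toward $\sigma$ whenever $|z-\sigma|\ge\iota/2$. The condition on $z$ therefore persists.

In each step of a rest, $\log|\xi_{-\sigma}|$ rises by an amount in $[\tau/2,3\tau]$, and $\log|\xi_\sigma|$ falls by an amount in $[L\tau,3L\tau]$. The rest ends with $|\xi_{-\sigma}|\in(\iota',2\iota']$.

**Bursts.** By symmetry, suppose that a rest at $-1$ has just ended. Consider

$$\dot\xi=\xi(\alpha(z)-\xi^2),\qquad\dot z=c_0(z-z^3)-\alpha'(z)\xi^2/2,$$

started in the compact set $\xi\in[\iota',2\iota']$, $|z+1|\le\iota$. The region $0<\xi\le\sqrt2$, $-1-\iota\le z\le1$ is invariant.

If $z$ stayed below $1/2$, then eventually $\xi^2\ge1/2$ and $\dot z\ge-\alpha'(z)/8$, which is bounded away from zero. This is a contradiction. Once $z\ge1/2$, we have $\dot z\ge c_0(z-z^3)$, so $z\to1$ and $\xi\to0$. The limit is a hyperbolic sink. Hence there is a common time $\bar T$ after which all these solutions are within $\iota'/2$ of it.

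For $(|\xi_+|,z)$, system (5) is an Euler scheme for this equation, with vector-field error $O(\delta+\varepsilon/\tau+\xi_-^2)$. Call the next $\lceil\bar T/\tau\rceil$ steps a *burst*. During a burst, each of $|\xi_\pm|$ and $g_\pm$ changes by a bounded factor. In particular, $\xi_-$ stays as small as desired if the preceding rest was long. Gronwall's inequality then gives $|\xi_+|,|z|\le2$ during the burst and shows that a rest at $+1$ follows, starting with $|\xi_+|\ge c$.

**Durations.** Let $T_m$ be the length of rest $m$, which is at $\sigma_m$. The initial point gives

$$\tfrac14k^2\log2\le\tau\delta T_0\le3k^2\log2.$$

At the end of rest $m$, $\log(1/|\xi_{\sigma_m}|)$ lies in $[L\tau T_m,3L\tau T_m+C]$. For large $k$ it follows that

$$LT_m/4\le T_{m+1}\le7LT_m.$$

All rests are therefore long, as required above. The modes vary geometrically during a rest, so each rest and burst contributes at most $C$ to $\sum(\xi_+^2+\xi_-^2)$. Geometric growth of $T_m$ proves part 3 of Theorem 4.2.

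**Gates.** Since $|z|\le2$, system (5) preserves $0<g_\pm\le2$. In each step of a rest at $\sigma$:

- $\log g_{-\sigma}$ falls by an amount in $[\tau\delta/2,6\tau\delta]$;
- $\log g_\sigma$ rises by at most $2\tau\delta$, and by at least $\tau\delta/2$ if $g_\sigma\le1/2$.

In particular, the inequality $g_\sigma\ge1/3$ persists within the rest once it holds. We claim that at the end of rest $m$,

$$g_{\sigma_m}\ge1/3,\qquad \tau\delta T_m/2-C\le\log(1/g_{-\sigma_m})\le10\tau\delta T_m+C.$$

For $m=0$ this follows from the initial point. Given the claim for $m$, the small gate reaches $1/3$ within $21T_m\le T_{m+1}/2$ steps of the next rest. The other gate starts that rest in $[c,2]$ and decays at the stated rate. This proves the claim for $m+1$.

Start round $0$ at time $0$. Start round $m+1$ exactly $\lfloor T_m/8\rfloor$ steps into rest $m+1$. Round $m$ contains the second half of rest $m$, which gives parts 1 and 3.

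The gate $g_{-\sigma_m}$ is at most $Ce^{-cT_m}$ when round $m$ starts, and it decreases until the rest ends. For the remainder of the round it is at most $C\exp(-\tau\delta T_m/2+\tau\delta T_m/4)$. This gives part 2. □

## C MEMORY AND HALTING DETECTION

In this section, we show that each round executes one machine step.

*Proof of Theorem 4.2.* We argue by induction over rounds, up to the stopping time. Let $S^m$ be the value of $B_{\sigma_m}$ at the start of round $m$. Assume that $S^0,\dots,S^m$ satisfy the hypothesis of Lemma A.1, and write $\sigma=\sigma_m$.

Since $T_m\ge cD^mk^2$ and $k=k_0(N+1)$, taking $k_0$ large ensures

$$CT_me^{-cT_m}\le\mathfrak f_m^2\qquad\text{for all }m. \tag{6}$$

By Lemma B.1, the terms containing $g_{-\sigma}$ therefore contribute at most $\mathfrak f_m^2$, in total over the round, to any bank or detector coordinate. We call such contributions *negligible*.

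**The source bank holds its value.** Every other monomial in $\Delta B_{\sigma,j}$ is divisible by $B_{\sigma,j}^2$, because $P$ and $Z_b$ are divisible by $\prod_iS_i^3$. While $B_\sigma$ is within a factor $2$ of $S^m$, its total relative change is at most

$$CT_m\|S^m\|_\infty+\mathfrak f_m\le C(7L)^mk^22^{-k2^m}+\mathfrak f_m<1/4.$$

It thus stays within a factor $2$ of $S^m$ throughout the round.

**The target bank relaxes.** Up to negligible terms,

$$\Delta B_{-\sigma,j}=r_t(\tilde P_t-B_{-\sigma,j}).$$

Here $r_t/(\tau\delta^2g_\sigma^2)\in[1-\varepsilon,1+\varepsilon]$, and $\tilde P_t$ is within a factor $2^{D_0+1}$ of $P_j(S^m)$.

The coordinate is therefore a convex combination of its initial value and the numbers $\tilde P_t$, plus a negligible error. At the end of the round, the initial value has weight at most $e^{-cT_m}$. Hence $\Lambda^{-1}P(S^m)\le S^{m+1}\le\Lambda P(S^m)$, which continues the induction. Both banks remain $O(2^{-k})$, so only a detector can stop the orbit.

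**The detectors read the state.** Apart from the permitted perturbations,

$$\Delta w_b=\tau\delta^2\Big(\frac{w_b}{100}+10w_b^2+g_+^2\big(Z_b(B_+)-w_b\big)\Big). \tag{7}$$

The increment is positive on $[-1/400,-1/500]$ and the steps there and above are small, so $w_b\ge-1/400$ always. When $w_b>1/2$, the increment is at least $\tau\delta^2/4$, because $g_+^2\le4$. This gives the bound of $C$ steps in part 2.

Consider an even round $m$ that starts with $w_b<0$. By Lemma A.1, the perturbed value of $Z_b(B_+)$ has the sign of $Z_b(S^m)$ and modulus at least $c\mathfrak f_m$ throughout the round. Once $w_b$ has this sign, it keeps it for the round, since the other terms multiply $w_b$ by a factor of at least $1/2$.

If the sign is negative, $w_b$ has it from the start. If the sign is positive, then on the block where $g_+\ge1/3$, and while $w_b\le0$,

$$w_b(t+1)\ge(1-\tau\delta^2/20)\,w_b(t)+c\mathfrak f_m.$$

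By (6), $w_b$ turns positive during the first half of that block.

In both cases, one further step in the block gives $|w_b|\ge c\mathfrak f_m$. This bound persists to the end of the round with a smaller constant. Indeed, (7) points away from zero when $|w_b|$ is below a small multiple of $\mathfrak f_m$, and one step can at most halve $|w_b|$.

In the following odd round, the terms with $g_+$ are negligible. The remaining terms push a negative $w_b$ away from zero whenever $|w_b|\le1/2000$, so it stays negative. They multiply a positive $w_b$ by at least $1+\tau\delta^2/200$ per step. By (6), a positive $w_b$ therefore exceeds $3$ within that round.

Halting states are absorbing. Thus $w_b$ remains negative if $N\notin\mathcal H_b$, and it eventually exceeds $3$ if $N\in\mathcal H_b$. It can be positive in round $m$ only if the machine has halted by step $m$. Lemma B.1 supplies the remaining assertions. □

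## D THE TRAINING DYNAMICS BEFORE HALTING

In this section, we show that gradient descent follows an $\varepsilon$-orbit for as long as the markers receive little attention.

Constants are chosen in the following order: a small tolerance $\beta$, small $\kappa$, small $\gamma$ with $\gamma\sup|\Phi|\le1$, large $M$, and small $\eta_0$. Unless stated otherwise, $c$ and $C$ may now depend on $\beta,\kappa,\gamma,M$, but not on $\eta$, $N$ or time.

### D.1 An invariant family of parameters

Given $\eta$, choose a rational $\Omega>0$ with

$$\Big|\frac{\eta\Omega^2\gamma\log2}8-1\Big|\le\frac\beta{40},\qquad\text{and put }\mu=\Omega^{-4}.$$

Thus $\Omega\to\infty$ and $\mu\to0$ as $\eta\to0$. Regard $\hat x$ as a vector supported on the key coordinates. Let $\mathbf e$ denote the first basis vector of either hidden layer. Consider parameters of the form

$$Q=\Omega\omega\,e_0e_0^\top,\quad K=\Omega^{-1}\hat xe_0^\top,\quad V=\nu e_0\mathbf e^\top,\quad W=\nu\mathbf e\mathbf e^\top,\quad a=\nu\mathbf e. \tag{8}$$

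The logits are $X_i\psi$ with $\psi=\omega\hat x$, and $v=\rho e_0$ with $\rho=\nu^3$.

Logits are additive over the symbol and the signs, so these are independent under attention. In the fourth sequence, $\varsigma_{jl}$ has mean $\tanh(\kappa_j\psi_j)$. In every sequence, the marker probabilities are

$$\theta_{b,\pm}=\frac{e^{\pm M\omega w_b}}{8^M+2\cosh(M\omega w_0)+2\cosh(M\omega w_1)}.$$

Let $\theta$ be their sum. A sequence and its mirror have equal margins. Therefore

$$\mathcal L=\frac14\sum_{i=1}^4\ell(\rho F_i),\qquad F_i=3\theta+(1-\theta)F_i^0,\qquad F^0=(1,1,-1,\gamma\Phi(\psi)).$$

**Lemma D.1** (Exact updates). *Gradient descent preserves the form (8), with*

$$\Delta\hat x=\chi\omega\nabla\Phi(\omega\hat x)+\Gamma M\sum_b(\theta_{b,+}-\theta_{b,-})e_{w_b}, \tag{9}$$

$$\omega\Delta\omega=\mu\,\hat x^\top\Delta\hat x,\qquad\Delta\nu=-\eta\nu^2\partial_\rho\mathcal L, \tag{10}$$

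*where*

$$\chi=\tfrac14\eta\Omega^2\gamma\rho(1-\theta)|\ell'(\rho F_4)|,\qquad
\Gamma=\tfrac14\eta\Omega^2\omega\rho(1-\theta)\sum_{i=1}^4|\ell'(\rho F_i)|(3-F_i^0).$$

*Proof.* The signed features of a sequence and its mirror have equal value coordinates and opposite key coordinates. Hence $\nabla_v\mathcal L$ is parallel to $e_0$, which gives the head update.

The derivatives of their margins with respect to $\psi_0$ are $+\rho$ and $-\rho$ times the variance of the token values. These cancel, so $G=-\nabla_\psi\mathcal L$ is supported on the key coordinates.

Differentiating $\psi=KQ^\top e_0$ shows that (8) is preserved, with $\Delta\hat x=\eta\Omega^2\omega G$ and $\Delta\omega=\eta\Omega^{-2}\hat x^\top G$. Finally, $\partial\theta/\partial\psi_{w_b}=M(1-\theta)(\theta_{b,+}-\theta_{b,-})$ gives (9). □

The function $2\ell(\rho)+\ell(-\rho)$ is strictly convex. Its minimizer $\rho_*$ is $\log2$ for logistic loss and $\frac12\log2$ for exponential loss. In both cases $\rho_*|\ell'(0)|=\frac12\log2$.

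Let $I=\{\nu:|\nu^3/\rho_*-1|\le\beta/40\}$. Define $\Theta^N$ by (8), with a fixed rational $\nu\in I$ and

$$\omega=1,\qquad x=x^N,\qquad\zeta=1/20,\qquad u=\Omega^2.$$

### D.2 Following the polynomial

Call a time *regular* if $|\omega-1|\le9\beta$ and $\theta\le M^{-1/2}$.

**Lemma D.2** (Regular steps). *Suppose that all times before $t$ are regular. Then, through time $t$, we have $\nu\in I$ and $0<|\zeta|\le1/10$, and $x$ follows an $\varepsilon$-orbit. Each step before $t$ satisfies*

$$e^{-\omega u}\le\Delta u\le3e^{-\omega u},\qquad|\Delta\omega|\le C\mu,\qquad|\zeta|\le|\Delta\zeta|\le3|\zeta|,$$

$$\Delta\log|\zeta|\ \begin{cases}\ge-40\beta-C\zeta^2&\text{always},\\ \ge\beta-C\zeta^2&\text{if }\omega>1+\beta,\\ \le-\beta&\text{if }\omega<1-\beta.\end{cases} \tag{11}$$

*Proof.* At a regular time with $\nu\in I$,

$$\partial_\rho\mathcal L=\tfrac14\big(2\ell'(\rho)-\ell'(-\rho)\big)+O(\gamma\sup|\Phi|+M^{-1/2}),$$

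with an absolute implied constant. The increment of $\nu$ points inward near the endpoints of $I$ and has size $O(\eta)$. Thus $\nu$ stays in $I$, and consequently $|\chi-1|\le\beta/10$.

A regular time has $w_b\le3$, since otherwise $\theta>1/2$. By induction and Theorem 4.2, it therefore has $\|x\|_\infty\le3$. On this box,

$$\kappa^{-1}\tanh(\kappa\omega x_j)=x_j\big(1+O(\beta+\kappa^2)\big),\qquad\operatorname{sech}^2(\kappa\omega x_j)=1+O(\kappa^2).$$

The first term of (9) thus multiplies each monomial of $\partial_jE(x)$ by a factor within $\varepsilon/2$ of $1$.

The second term acts only on the detectors and has the sign of $w_b$. For $|w_b|\le1/2$, it is $O(M^2e^{-M}|w_b|/\gamma)$, with a constant independent of $M$. For large $M$ it is absorbed in the linear monomial of $\partial E/\partial w_b$. For $w_b>1/2$, it is a permitted nonnegative addition. Values $w_b<-1/2$ do not occur (Appendix C).

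From (2), $\Delta u=2\chi\omega e^{-\omega u}/(1+e^{-\omega u})^2$, which gives its bounds. In particular, $u\ge\Omega^2$ and $u\Delta u\le1$. All other coordinates and increments are bounded, so (10) gives $|\Delta\omega|\le C\mu$.

Finally,

$$\zeta(t+1)=-\zeta(t)\big(2\chi\omega^2\varpi(\omega\zeta(t))-1\big),\qquad\varpi(r)=\frac{\tanh r\,\operatorname{sech}^2r}r.$$

For $|r|\le1/5$ we have $1-2r^2\le\varpi(r)\le1-r^2$. For small $\beta$, the factor in parentheses lies in $[1/2,2]$, and it is below $1$ when $1/20\le|\zeta|\le1/10$. This proves the bounds on $\zeta$ and $\Delta\zeta$. Taking logarithms gives (11). □

Write $\bar x=(x,\zeta)$ for the bounded part of $\hat x$. An arbitrary $\varepsilon$-orbit could fluctuate forever during a rest. The next lemma uses the gradient structure to rule this out.

**Lemma D.3** (Total motion). *Suppose that all times before $t$ are regular and have $w_0,w_1\le1/2$. For $t'\le t$,*

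$$\sum_{t'\le j<t}\|\Delta\bar x(j)\|^2\le C\Big(1+\log\frac{t+1}{t'+1}+\sum_{t'\le j<t}\zeta(j)^2\Big). \tag{12}$$

*Proof.* Put $\Xi=(\xi_+,\xi_-,\zeta)$. Let $\vartheta$ collect the remaining parameters in the orthonormal coordinates $\sqrt3\,\nu$, $\Omega\omega$, and $\Omega^{-1}\hat x_j$. Let $\mathcal L^\circ(\vartheta)$ be the loss with $\Xi=0$.

Every derivative in $\psi_u$ carries a factor $O(e^{-\psi_u})$, so the unbounded coordinate $u$ causes no growth in the following estimates. First,

$$\Delta\vartheta=-\eta(\nabla\mathcal L^\circ+e),\qquad\|e\|\le C\Omega\|\Xi\|.$$

Next, along the update segment, the key–key block of $\eta\nabla^2\mathcal L^\circ$ is

$$-\chi\omega^2\nabla^2(\Phi|_{\Xi=0})+O(\gamma)+O(M^2e^{-M}/\gamma),$$

with implied constants independent of $\gamma$ and $M$. By the Hessian bound in Theorem 4.2, its norm is at most $1/2$. Every other block is $O(\eta\Omega)=O(\sqrt\eta)$. Hence $\eta\|\nabla^2\mathcal L^\circ\|\le1$ on the segment, and Taylor's theorem gives

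$$\Delta\mathcal L^\circ\le-\frac{\|\Delta\vartheta\|^2}{2\eta}+\|e\|\|\Delta\vartheta\|\le-\frac{\|\Delta\vartheta\|^2}{4\eta}+C\|\Xi\|^2.$$

The loss $\mathcal L^\circ$ is bounded along the orbit, and $\eta\Omega^2$ is bounded above and below. Summing therefore bounds the squared increments of the coordinates of $\bar x$ outside $\Xi$ by $C+C\sum\|\Xi\|^2$. Also $\|\Delta\Xi\|\le C\|\Xi\|$. Part 3 of Theorem 4.2 completes the proof. □

### D.3 Control of the query scale

**Lemma D.4** (The query scale stays at the edge). *Under the hypotheses of Lemma D.3, $|\omega(t)-1|\le8\beta$.*

*Proof.* Put $R=\omega^2-\mu\|\bar x\|^2$, so that $\omega^2-C\mu\le R\le\omega^2$. Equation (10) gives

$$\Delta R=2\mu u\Delta u-\mu\|\Delta\bar x\|^2+(\Delta\omega)^2,\qquad(\Delta\omega)^2\le C\mu^2\big(u\Delta u+\|\Delta\bar x\|^2\big).$$

For small $\mu$, it follows that

$$\tfrac12\Delta(u^2)-\|\Delta\bar x\|^2\le\frac{\Delta R}\mu\le2\Delta(u^2)-\tfrac12\|\Delta\bar x\|^2. \tag{13}$$

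Let $t_0=e^{u(0)}$ and $\lambda_j=\log(j+t_0)$. Note that $\lambda_j\ge u(0)=\mu^{-1/2}$ is as large as we wish.

**An upper bound on the saturating score.** Let $\Pi=u\sqrt R$, so that $u/2\le\Pi\le\omega u$. By (13),

$$\Delta\Pi\le Cu^2\Delta u\le Cu^2e^{-\Pi}\le e^{-(1-\beta/2)\Pi}.$$

Thus $e^{(1-\beta/2)\Pi}$ starts below $t_0$ and gains at most $2$ per step. Therefore

$$\omega(j)u(j)\le(1+\beta)\lambda_j\qquad(j\le t). \tag{14}$$

**A lower bound on $u$.** Fix $\bar\omega\in[1/2,2]$. Suppose that $t\ge t_0$ and that $\omega\le\bar\omega$ on at least $t/50$ of the first $t$ steps. The quantity $e^{\bar\omega u}$ is increasing, and it gains at least $1/2$ on each of those steps. Hence

$$\bar\omega\,u(t)\ge\log(t/100)\ge(1-\beta)\lambda_t. \tag{15}$$

**The scale cannot be too large.** If $t\le t_0$, then $u(t)\ge\lambda_t-1$, and (14) gives $\omega(t)\le1+2\beta$.

Now let $t>t_0$. Summing the right inequality of (13) and using (14) gives

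$$\sum_{j<t}\zeta(j)^2\le\sum_{j<t}\|\Delta\bar x(j)\|^2\le\frac2\mu+4u(t)^2\le C\lambda_t^2.$$

Let $t_-$ count the steps before $t$ with $\omega\le1+\beta$. Since $|\zeta(t)|\le2\zeta(0)$, summing (11) yields

$$\log2\ge\beta t-41\beta t_--C\lambda_t^2.$$

Since $t>t_0$ is large, this forces $t_-\ge t/50$. Equations (14) and (15), with $\bar\omega=1+\beta$, give

$$\omega(t)\le\frac{(1+\beta)^2}{1-\beta}\le1+4\beta.$$

**The scale cannot be too small.** Suppose that $\omega(t)<1-8\beta$. Let $t_1<t$ be the last time with $\omega\ge1-\beta$. By (11), $\sum_{t_1\le j<t}\zeta(j)^2\le C$. Combining (12) with the left inequality of (13) gives

$$\frac{u(t)^2-u(t')^2}2+\frac{R(t')-R(t)}\mu\le C\Big(1+\log\frac{t+1}{t'+1}\Big)\qquad(t_1\le t'\le t). \tag{16}$$

First take $t'=t_1$, for which $R(t_1)-R(t)\ge\beta$. Then $\log t\ge c/\mu=c\,u(0)^2$, so $t\ge t_0$. The same inequality gives

$$u(t)-u(t_1)\le C\lambda_t/u(0)\le\beta\lambda_t. \tag{17}$$

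Next take any $t'\ge\max\{t_1,t/2\}$. Equation (16) gives $R(t')\le R(t)+C\mu$, so $\omega(t')\le1-7\beta$. It follows that $t_1<t/2$ and that $\omega\le1-7\beta$ on $[t/2,t]$. Equations (15) and (14) now give

$$u(t)\ge\frac{1-\beta}{1-7\beta}\lambda_t\ge(1+6\beta)\lambda_t,\qquad u(t_1)\le\frac{1+\beta}{1-\beta}\lambda_t\le(1+3\beta)\lambda_t.$$

This contradicts (17). □

## E PROOF OF TOKEN SELECTION

In this section, we combine the preceding estimates and follow training after a detector fires.

*Proof of Theorem 5.1.* Let $t_*\le\infty$ be the first time with $\theta>M^{-1/2}$. Consider times up to $t_*$. By induction, Lemma D.4 gives $|\omega-1|\le8\beta$ through the first time at which a detector exceeds $1/2$. By Theorem 4.2, at most $C$ regular steps can follow, and each changes $\omega$ by at most $C\mu$. Hence $|\omega-1|\le9\beta$ through time $t_*$, and Lemma D.2 applies through that time.

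**The machine does not halt.** Both detectors stay in $[-1/400,0)$, so $t_*=\infty$. At all times $\rho>0$ and $F_3=4\theta-1<0$, so the third example is misclassified. The $e_z$ coordinate of $h_4$ is a fixed positive multiple of $\tanh(\kappa\omega z)$, which does not converge. This proves part 1.

**The machine halts with output $b$.** Now $t_*<\infty$, since otherwise $w_b$ would exceed $3$ at a regular time. Write $w=w_b$, $w'=w_{1-b}$, and $\theta_+=\theta_{b,+}$. At time $t_*$ we have $|w'|\le1/400$, so $\theta>M^{-1/2}$ forces $w\ge1$. Thus

$$\omega\ge\tfrac12,\qquad w\ge\max\{1,2|w'|\},\qquad\theta_+\ge\tfrac12M^{-1/2}. \tag{18}$$

We show that (18) persists while $\nu>0$. Under (18), each other marker has probability at most $e^{-M/4}\theta_+$. We also have $0<\chi\omega\le\Gamma$. Since $\Phi$ is a polynomial in hyperbolic tangents, both $\|\nabla\Phi(\psi)\|$ and $|\psi^\top\nabla\Phi(\psi)|$ are bounded on the whole space, independently of $M$.

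For large $M$, equation (9) and the bound $M\theta_+\ge\sqrt M/2$ therefore give

$$\Delta w\ge\tfrac12\Gamma M\theta_+,\qquad|\Delta w'|\le\tfrac12\Delta w,\qquad\hat x^\top\Delta\hat x>0. \tag{19}$$

By (10), $\omega$ increases. So do $w$ and $w\pm w'$. Every logit gap between marker $(b,+)$ and another symbol therefore increases, and $\theta_+$ increases with them. This preserves (18).

If $\theta_+<1/2$ at time $t_*$, then $1-\theta\ge1/3$, and $\Gamma$ is bounded below independently of $M$. Equation (19) then gives $\Delta w\ge10$. In either case, $\theta_+\ge1/2$ at time $t_*+1$. This one step changes $\nu$ by $O(\eta)$, so $\nu$ remains positive.

From then on, $1\le F_i\le3$ for all $i$, and

$$\Delta\nu=\tfrac14\eta\nu^2\sum_iF_i|\ell'(\rho F_i)|>0.$$

Thus (18) holds forever. If $\nu$ were bounded, these increments would be bounded below. Hence $\nu\to\infty$ and $\mathcal L\to0$.

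Comparing the formulas for $\Gamma$ and $\Delta\nu$ gives $\Gamma\ge c(1-\theta)\Delta\nu$. If $\omega w$ were bounded, then $1-\theta$ would be bounded below, and (19) would force $w\to\infty$, a contradiction. Therefore $\omega w\to\infty$. Since $w\ge2|w'|$, we obtain $\theta_+\to1$. This gives the attention limit and the limit of $h_1$. For the test sequence,

$$\frac{f_{\rm test}}{\|v\|}=\tanh\frac{\omega(w_1-w_0)}2\longrightarrow2b-1.$$

Finally, $F_i\to3$, so $v/q_{\min}\to e_0/3$. By mirror symmetry, the limiting signed features come in pairs $3e_0\pm\bar k$ with $\bar k\perp e_0$. The vector $e_0/3$ has margin $1$ on all of them. Averaging the two constraints of any pair shows that every unit-margin separator has $e_0$ coordinate at least $1/3$. Hence $e_0/3$ is their unique minimum-norm separator. □
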